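# On the Limit Profile of Stochastic CART Model Search with Constant Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic CART search of Ispány and Krasznahorkay (2006) moves among the binary trees with $\ell$ internal nodes by pruning one split and growing it elsewhere. For constant risk, that is, for the uniform stationary distribution, we determine the asymptotic approach to equilibrium in units of the relaxation time $\theta_\ell$. The stationary chain has an explicit local scaling limit, driven by a jump process on infinite binary words. The total variation distance from the worst starting tree converges to an explicit profile. In particular there is no cutoff, and the $\varepsilon$-mixing time is asymptotic to $\theta_\ell\log(1/(2\varepsilon))$ if and only if $\varepsilon\le 1/8$. The order of $\theta_\ell$ is shown to lie between $\ell^{5/2}$ and $\ell^{17/6}$.

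**Keywords:** Decision Trees, MCMC Methods, Limit Profile, Metastability.

## 1 Introduction

Stochastic search is a standard alternative to the greedy construction of decision trees. Since the work of Chipman et al. (1998), its basic moves have been to grow a leaf and to prune a pair of sibling leaves. Ispány and Krasznahorkay (2006) combined these moves into a Metropolis-Hastings (MH) chain on the trees with $\ell$ internal nodes. They asked for its mixing time $\tau(\varepsilon)$ and stated an upper bound of order $\ell^4$.

In this paper we describe how this chain converges when the risk is constant. The risk is constant, for example, if the target is independent of the predictors. It is also constant if there is one predictor whose splitting values increase from left to right. Any other risk considered by those authors changes the spectral gap by a bounded factor only.

A large uniform tree has a spine, along which almost all of its mass lies. We prove that the first turns of the spine are the only slow variables of the search. Let time be measured in units of the relaxation time $\theta_\ell$. In the limit each turn is reversed at rate $1/2$, and a reversal randomizes all later turns. After $s\theta_\ell$ steps the variation distance from the worst starting tree converges to

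$$\Phi(s)=\max_{k\ge1}\ \sum_{j=1}^{k}2^{\,j-k-1}e^{-(j+1)s/2}.$$

Hence $\tau(\varepsilon)\sim\Phi^{-1}(\varepsilon)\theta_\ell$. We bound $\theta_\ell$ between constant multiples of $\ell^{5/2}$ and $\ell^{17/6}$. Its exact order is not needed and is not determined here.

Mixing bounds for Bayesian CART with variable tree size are given by Ronen et al. (2022) and Kim and Ročková (2023). Leaf moves on plane trees were studied by Caraceni and Stauffer (2020). Sharp results are known for different down-up chains on trees, see Fulman (2009) and Féray and Teyssier (2026). The motion of the spine resembles that of the condensate of a zero-range process (Beltrán and Landim, 2012).

We use the coupling of uniform trees of consecutive sizes of Luczak and Winkler (2004), in the explicit form found in Caraceni et al. (2026). Flows of this kind and their energy appear in the work of Puha (2000) and Liggett (2000) on a model of variable size, see also Caraceni et al. (2024). We further use the martingale method of Lu and Yau (1993) and the spectral profile argument of Goel et al. (2006). The main new steps are a bound on the escape rate from small symmetric sets of trees (Proposition 1) and the computation of the ratios of the slow eigenvalues (Proposition 2).

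Section 2 defines the chain. Section 3 proves Poincaré inequalities for symmetric functions, and Section 4 uses them to handle an arbitrary starting tree. Section 5 computes the slow eigenvalues. The main results, Theorems 1–3, are stated and proved in Section 6, and a short discussion closes the paper.

## 2 Metropolis-Hastings Algorithm on Binary Trees

We identify a binary tree $T$ with the set of its internal nodes, simply called *nodes*. This is a finite, possibly empty, set of words over $\{0,1\}$ that is closed under taking prefixes. The *leaves* are the $|T|+1$ words $v\notin T$ for which $T+v$ is a tree, and they form the set $\partial T$. A *vertex* is a node or a leaf. The subtree at the word $u$ is $T_u$. A *cherry*, or prunable elementary tree, is a node whose children are both leaves. The number of cherries is $c(T)\le(|T|+1)/2$.

The set $\mathcal T_n$ of trees of size $n$ has $C_n\asymp4^n(n+1)^{-3/2}$ elements. A *forest* is a finite sequence of trees, and its size is its total number of nodes.

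Two distinct trees of $\mathcal T_\ell$ are adjacent if they have the form $S+v$ and $S+v'$.

**Definition 1.** *The MH chain with constant risk has the kernel*

$$K(T,T')=\frac1{2(\ell-1)\max\{c(T),c(T')\}}\tag{1}$$

*for adjacent trees, and holds with the remaining probability.*

This is the relaxed kernel of Ispány and Krasznahorkay (2006). It is symmetric, so its stationary distribution $\pi$ is uniform. It holds with probability at least $1/2$, so its eigenvalues are nonnegative. Let $\theta_\ell$ be the inverse of its spectral gap, and put

$$\Delta_T(n)=\|K^n(T,\cdot)-\pi\|_{TV},\qquad\tau(\varepsilon)=\min\{n:\max_T\Delta_T(n)\le\varepsilon\}.$$

Norms and scalar products refer to $L^2(\pi)$ unless marked otherwise. We write $a\lesssim b$ for $a=O(b)$. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$, and a set is negligible if its probability is. Throughout, $\ell$ is large.

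Let $H_0$ be the automorphism group of the infinite binary tree, and let $H_d$ be the subgroup fixing every word of length $d$. These groups act on $\mathcal T_\ell$ through finite quotients and preserve $K$. A function on forests is *symmetric* if it is invariant under $H_0$ acting on each tree separately.

**Definition 2.** *The spine $\xi(T)$ is the infinite word obtained by always stepping to the child with the larger subtree, and to the left in case of a tie. Its first $d$ letters form $\xi^d(T)$. The subtrees not entered in these $d$ steps are the first $d$ side trees.*

For a fixed word $w$ of length $d$ and fixed trees $S_1,\dots,S_d$,

$$\pi(\xi^d=w,\text{ side trees }S_1,\dots,S_d)=\frac{C_{\ell-d-\sum|S_i|}}{C_\ell}\longrightarrow\prod_{i=1}^d4^{-|S_i|-1}.\tag{2}$$

These limits sum to one, since $\sum_S4^{-|S|}=2$.

Two further properties hold outside a negligible set.

- Each fixed tree $S$ occurs $4^{-|S|}\ell+O(\ell^{2/3})$ times as a subtree $T_v$. In particular $c(T)=\ell/4+O(\ell^{2/3})$. Indeed, the preorder code of $T$ is a string of $2\ell+1$ fair bits conditioned on an event of probability $\asymp\ell^{-3/2}$, and the bounded differences inequality applies to substring counts.
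- The height is at most $\sqrt\ell\log\ell$. This follows from the bound $\pi(\text{height}\ge x)\le Ce^{-cx^2/\ell}$ of Addario-Berry et al. (2013).

We also use the *auxiliary chain*, which jumps in continuous time to each adjacent tree at rate $1/\ell$. Its generator is $\mathcal L$, its semigroup is $P_t$, and its Dirichlet form is $\mathcal E$.

A function on forests of size $n$ will always be assumed to be defined at size $n-1$ as well. We put

$$\Gamma f(T)=\sum_{x\text{ cherry of }T}(f(T)-f(T-x))^2 .$$

Unless stated otherwise, a function on $\mathcal T_\ell$ is extended by $f(S)=\ell^{-1}\sum_{v\in\partial S}f(S+v)$. Then

$$\mathcal E(f)=\mathbb E\,\Gamma f.\tag{3}$$

If $T$ is frozen outside some disjoint subtrees, $f$ becomes a function on forests, and its $\Gamma$ is a partial sum of $\Gamma f$.

Finally let $\mathcal E'(f)=\frac\ell2\langle f,(I-K)f\rangle$. By (1) and the concentration of $c(T)$,

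$$\mathcal E'\ge\tfrac12\mathcal E,\qquad\mathcal E'(f)=(1+o(1))\mathcal E(f)+\text{negligible}\cdot\|f\|_\infty^2.\tag{4}$$

## 3 Poincaré Inequalities on Trees and Forests

For positive weights $\mu$ on $\{0,\dots,M\}$ we have Hardy's inequality

$$\sum_k\mu(k)(\varphi(k)-\varphi(0))^2\le4\sum_{k<M}\frac{\mu(>k)^2}{\mu(k+1)}(\varphi(k+1)-\varphi(k))^2.\tag{5}$$

To see this, reduce to increasing $\varphi$ with $\varphi(0)=0$, sum by parts, and apply Cauchy-Schwarz. Let $\mathbb E_n$ be the uniform mean on $\mathcal T_n$.

**Lemma 1.** *For $n\ge1$ and every $f$,* $\ (\mathbb E_nf-\mathbb E_{n-1}f)^2\lesssim n^{-2/3}\,\mathbb E_n\Gamma f$.

**Proof.** The left and right subtrees have sizes $a$ and $b=n-1-a$ with probability $p_n(a)=C_aC_b/C_n$. Choose a cherry recursively: if $n\ge2$, enter the left subtree with probability

$$q(a,b)=\frac{a(a+1)(a+3b+2)}{(n-1)n(n+1)}=1-q(b,a).$$

For $a+b=n-2$, substitution gives

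$$p_n(a+1)q(a+1,b)+p_n(a)q(b+1,a)=p_{n-1}(a).$$

By induction, removing the chosen cherry from a uniform tree leaves a uniform tree.

Let $r_n$ be the mean of the sum of the squared probabilities of the cherries. By Cauchy-Schwarz it suffices to prove $r_n\lesssim n^{-2/3}$. We have $r_n=2\sum_{a\ge1}p_n(a)q^2r_a$ and $2\sum_ap_n(a)q=1$. Thus the bound follows by induction if

$$\sqrt n\sum_{a\ge1}p_n(a)\,q\,\big(q\,(n/a)^{2/3}-1\big)<0\quad\text{for large }n.$$

With $x=a/n$, the terms, including the factor $\sqrt n$, are $O(n^{-1}(1-x)^{-1/2})$. The expression therefore converges to a positive multiple of

$$\int_0^1\frac{x^{10/3}(3-2x)^2-x^2(3-2x)}{(x(1-x))^{3/2}}\,dx .$$

Let $\mathrm I(s)=\mathrm B(s-\frac12,-\frac12)$, which is negative for $s>1$ and satisfies $\mathrm I(s+1)=\mathrm I(s)(s-\frac12)/(s-1)$. By analytic continuation the integral equals

$$9\,\mathrm I(\tfrac{10}3)-12\,\mathrm I(\tfrac{13}3)+4\,\mathrm I(\tfrac{16}3)-3\,\mathrm I(2)+2\,\mathrm I(3)=\tfrac1{70}\mathrm I(\tfrac{10}3)<0.\qquad\square$$

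For a function of two trees, let $F(a,b)$ be its mean given that the sizes are $a$ and $b$. Let $G_i(a,b)$ be the conditional mean of the part of $\Gamma f$ coming from tree $i$. Comparing with $F(a,b)$ by Lemma 1 gives

$$(F(a+1,b)-F(a,b+1))^2\lesssim\frac{G_1(a+1,b)}{(a+1)^{2/3}}+\frac{G_2(a,b+1)}{(b+1)^{2/3}}.\tag{6}$$

**Lemma 2.** *For symmetric $f$,* $\ \operatorname{Var}_nf\lesssim n^{4/3}\,\mathbb E_n\Gamma f$.

**Proof.** We prove the bound with a large constant $A$ by induction on $n$. Given their sizes $a$ and $b$, the two subtrees of the root are independent and uniform. So the conditional variance is at most $Aa^{4/3}G_1+Ab^{4/3}G_2$.

By symmetry $F$ depends only on the smaller size $a\le(n-1)/2$, whose probability is $\asymp p_n(a)\asymp(a+1)^{-3/2}$. From (5) and (6),

$$\operatorname{Var}F\lesssim\sum_{a\le b}p_n(a)\big[a^{4/3}G_1(a,b)+(a+1)^2n^{-2/3}G_2(a,b)\big].$$

The two coefficients are $O(n^{4/3}-a^{4/3})$ and $O(n^{4/3}-b^{4/3})$. This closes the induction for large $A$. $\square$

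Let $\mathbb P_{h,n}$ be the law on forests $(S_1,\dots,S_h,S_0)$ of size $n$ that is proportional to $|S_0|+1$. It describes a uniform forest with one marked leaf in $S_0$.

The total weight is $Z_h(n)=\binom{2n+h}n$. The number of unmarked forests of $h\ge1$ trees is $hZ_h(n)/(2n+h)$. Put

$$\beta_h(x)=\frac{Z_h(x)}{Z_h(x-1)}=4+\frac{h^2-h-2x}{x(x+h)}=4+\frac{h-1}x-\frac{h+1}{x+h}.\tag{7}$$

For $1\le x\le n$ these expressions give:

- **(a)** $\beta_0(x)\ge2$, and $0\le\beta_h(x)-\beta_{h-1}(x)\le2h/x^2$.
- **(b)** $\beta_h(n)-\beta_h(x)\le2/x-2/n$, and $\beta_h$ is first nonincreasing and then nondecreasing.
- **(c)** $\beta_h(x)\ge4+h^2/(2n(n+h))$ if $h^2\ge100n$.

**Lemma 3.** *Let $m(h,n)=1+n^2/(n+h^2)$.*

*(i) For $n\ge1$ and every $f$,* $\ (\mathbb E_{h,n}f-\mathbb E_{h,n-1}f)^2\lesssim m(h,n)^{-2/3}\,\mathbb E_{h,n}\Gamma f$.

*(ii) For symmetric $f$,* $\ \operatorname{Var}_{h,n}f\lesssim(n+h)^{4/3}\,\mathbb E_{h,n}\Gamma f$.

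**Proof.** For $h=0$ these are Lemmas 1 and 2. Let $h\ge1$ and $k_i=|S_i|$. The law of $k_1$ is $\mu_n(k)=C_kZ_{h-1}(n-k)/Z_h(n)$. Given $k_1=k$, the tree $S_1$ is uniform and independent of the rest, which has the law $\mathbb P_{h-1,n-k}$.

(i) The ratio $\mu_n(k)/\mu_{n-1}(k)$ equals $\beta_{h-1}(n-k)/\beta_h(n)$. By (a) and (b), the values of $k$ for which it is at most one form an initial interval. Hence $k_1$ increases stochastically with $n$. So does $n-k_1$, because for $k<n$

$$\frac{\mu_n(k+1)}{\mu_{n-1}(k)}=\frac{C_{k+1}}{C_k\,\beta_h(n)}\le\frac{C_n}{C_{n-1}\beta_0(n)}\le1 .$$

Use the quantile coupling of $k_1$ and induction on $h$. This couples the size vectors for $n$ and $n-1$ so that exactly one size $k_I$ decreases by one. By Lemma 1 and Cauchy-Schwarz, it suffices to show $\mathbb E\,k_I^{-2/3}\lesssim m(h,n)^{-2/3}$.

In this coupling

$$\mathbb P(k_I=k)=\sum_{i=0}^h\big[\mathbb P_{h,n-1}(k_i<k)-\mathbb P_{h,n}(k_i<k)\big].$$

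Let $j<k\le n/2$, and consider the ratio of the probabilities of $\{k_i=j\}$ for $n$ and $n-1$. For $i\ge1$ it is at least $1-O((h+j)/n^2)$, by (a) and (b). For $i=0$ it equals

$$\frac{\beta_h(n-j)}{\beta_h(n)}\Big(1-\frac2{2n-2j+h}\Big)\ge1-O(1/n).$$

Since $\sum_ik_i\le n$, we obtain $\mathbb P(k_I=k)\lesssim(h^2+n)/n^2$ for $k\le n/2$. This implies the required bound.

(ii) Write $\mu=\mu_n$ and $x=n-k\ge1$, and let $m_k=m(h-1,x)$. By (a), $\mu(k+1)\le2\mu(k)$. We claim that

$$\mu(>k)\lesssim\min\{k+1,m_k\}\,\mu(k+1).\tag{8}$$

As $\beta_{h-1}\ge\beta_0$, for $j>k$ we have

$$\frac{\mu(j)}{\mu(k+1)}\lesssim\Big(\frac{k+1}j\Big)^{3/2}\Big(\frac x{n-j+1}\Big)^{1/2}.$$

Splitting the sum at $j=k+x/2$ shows that it is $O(\min\{k+1,x\})$. If $(h-1)^2\le100x$, then $x\lesssim m_k$. Otherwise (c) bounds the sum by a geometric series of size $O(m_k)$. This proves (8).

Let $F$, $G_1$ and $G_2$ be the conditional means, given $k_1$, of $f$ and of the parts of $\Gamma f$ in $S_1$ and in the rest. By (5), (8), Lemma 1 and part (i),

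$$\operatorname{Var}F\lesssim\sum_k\mu(k)\big[k^{4/3}G_1(k)+(k+1)N^{1/3}G_2(k)\big],\qquad N=n+h.$$

Moreover $(k+1)N^{1/3}\le N^{4/3}-(N-k-1)^{4/3}$. Induction on $h$, with Lemma 2 applied to $S_1$, finishes the proof as before. $\square$

## 4 Escape from Small Sets

Put $L=(\log\ell)^2$.

**Proposition 1.** *If a symmetric function $f$ on $\mathcal T_\ell$ has support $A$ with $\pi(A)=e^{-\sigma}\le1/2$, then*

$$\sigma\|f\|^2\lesssim\ell^{4/3}L^{12}\,\mathcal E(f).$$

**Proof.** For $\sigma\le L^{11}$ this follows from Lemma 2, since $\|f\|^2\le2\operatorname{Var}f$. Let $L^{11}<\sigma\le\ell\log4$. Let $m_0$ be the power of two in $[\ell L^8/\sigma,\,2\ell L^8/\sigma)$. A *scale* is a power of two $m$ with $1\le m\le m_0$.

*Step 1: random blocks.* Give the leaves of a uniform tree independent uniform labels in $[0,1]$. At scale $m$, mark the leaves with label at most $1/m$. Suppose that there are $r\ge2$ marks.

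- A *branch point* is a node with marks below both children. There are $r-1$ of them.
- Its *segment* is the maximal, possibly empty, chain of nodes directly above it that are not branch points. Each node of a segment carries an unmarked side tree.
- The *twig* of a mark is the largest subtree in which it is the only mark.

Assign the segments to distinct twigs uniformly at random. A *block* consists of a twig and the $h$ side trees of its segment, with $h=0$ for the remaining twig. If the block has size $n$, put $N=n+h$. Then $\sum N=\ell-r+1$.

Let $\mathcal G_m$ record the plane tree formed by the branch points, the lengths and turns of the segments, the assignment, and the block sizes. Given $\mathcal G_m$, the blocks are independent with laws $\mathbb P_{h,n}$.

Let $\mathcal O_m\in\mathcal G_m$ be the event that $r\ge2$ and every $N$ is at most $6mL$. By Lemma 3 and tensorization of the variance, every event $\mathcal B\subseteq\mathcal O_m$ satisfies

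$$\mathbb E[f^2;\mathcal B]\lesssim(mL)^{4/3}\mathcal E(f)+\|f\|^2\max\mathbb P(\mathcal B\mid\mathcal G_m).\tag{9}$$

*Step 2: two kinds of unlikely events.* Put $\Theta=\sum h^2/N$, summed over the blocks with $h\ge1$. Since $A$ is $H_0$-invariant, $\mathbb P(A\mid\mathcal G_m)$ does not depend on the turns. Given $r$, the other data in $\mathcal G_m$ have probability

$$\frac{\prod2^hZ_h(n)}{C_\ell\binom{\ell+1}rr!}\ge e^{-\Theta-rL}.$$

Here we used the entropy bound for binomial coefficients, which gives $2^hZ_h(n)\ge4^Ne^{-h^2/N}/(2\ell+1)$. As $T$ is independent of $r$,

$$\mathbb P(A\mid\mathcal G_m)\le e^{-\sigma+\Theta+rL}.\tag{10}$$

At scale $m_0$, the event $\mathcal B_*=\mathcal O_{m_0}\cap\{T\in A,\ \Theta+rL\le\sigma/2\}$ thus has negligible conditional probability.

Call a segment at scale $m$ *long* if $h\ge L^2\sqrt m$. Let $V_m$ be the number of long segments, so that $V_1=0$. Let $\mathcal B_m$ be the event that $\mathcal O_m$ holds and some long segment is assigned to a twig of size at least $m$. On $\mathcal O_m$ a block with a long segment has $h^2\ge100n$. By (c), for $m\le j\le n$,

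$$\mathbb P_{h,n}(|S_0|=j)\le\frac{4^jZ_h(n-j)}{Z_h(n)}\le\Big(1+\frac{h^2}{8N^2}\Big)^{-j}\le e^{-cL^2}.$$

So $\mathcal B_m$ has negligible conditional probability as well.

*Step 3: a large $\Theta$ forces many long segments.* Consider the sets $J$ consisting of the leaves below a vertex, possibly with those below a second vertex removed. Call the labelling *regular* if, for each such set and each scale, the number of marks in $J$ differs from $|J|/m$ by at most $|J|/(2m)+L$. By Bernstein's inequality this fails with negligible probability, uniformly in $T$. A regular labelling satisfies $\mathcal O_m$ and $r\le2\ell/m$ at every scale. We claim that it also satisfies, at scale $m_0$,

$$\Theta\le L^7r+O(L^6)\sum_mV_m.\tag{11}$$

For a node $u$, let $m(u)$ be the smallest scale at which it lies in a long segment, or $\infty$ if there is none. The side trees of a segment at scale $m\ge2$ have $O(mL)$ leaves, so the segment is cut at $O(L)$ nodes at scale $m/2$. It therefore contains $O(L^3\sqrt m)$ nodes with $m(u)=m$. Consequently

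$$\sum_um(u)^{-1/2}\lesssim L^3\sum_mV_m .$$

Now take a segment at scale $m_0$ with $h\ge1$ nodes and $y$ leaves in its side trees, so that $h\le y\le N$. The segments with $h^2\le L^7y$ contribute at most $L^7r$ to $\Theta$.

For any other segment choose a power of two $m$ in $[L^5y^2/h^2,\,2L^5y^2/h^2)$. Then $m\le2y/L^2\le m_0$. At scale $m$ the segment is cut at $O(y/m)$ nodes. These nodes and the pieces that are not long comprise $O(L^2y/\sqrt m)=O(h/\sqrt L)$ nodes. Thus at least $h/2$ nodes of the segment have $m(u)\le m$, and

$$h^2/N\le h^2/y\lesssim L^{5/2}\sum_{u\text{ in the segment}}m(u)^{-1/2}.$$

Summing over the segments proves (11).

*Step 4: every tree in $A$ is covered.* Fix $T\in A$. Suppose first that, with probability at least $1/3$, the labelling is regular and $\sum V_m\le\sigma/L^8$. Then (11) gives $\mathbb P(\mathcal B_*\mid T)\ge1/3$.

Otherwise there is a scale $m\ge2$ such that, with probability at least $1/(2L)$, the labelling is regular and $V_m\ge\sigma/L^9\ge L^2$. Choose a node $u$ with $m\le|T_u|<2m$. Adding or deleting one mark changes $V_m$ by at most one, and a regular labelling has $O(L)$ marks below $u$. So with probability $\gtrsim1/L$ the marks outside $T_u$ alone produce $\gtrsim\sigma/L^9$ long segments.

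Independently of those marks, $T_u$ has exactly one mark with probability at least $1/16$. The twig of this mark has size at least $m$, and it receives a long segment with probability $V_m/r$. Hence

$$\mathbb P(\mathcal B_m\mid T)\gtrsim\frac{\sigma m}{\ell L^{10}} .$$

Apply (9) to $\mathcal B_*$ and to each $\mathcal B_m$, and absorb the negligible multiples of $\|f\|^2$. This gives

$$\|f\|^2\lesssim\Big[(m_0L)^{4/3}+\sum_m\frac{\ell L^{10}}{\sigma m}(mL)^{4/3}\Big]\mathcal E(f)\lesssim\frac{\ell^{4/3}L^{12}}\sigma\,\mathcal E(f).\qquad\square$$

**Corollary.** *Fix $d$, and let $t_0=\ell^{7/5}$ and $n_0=\lceil\ell^{12/5}\rceil$. Every $H_d$-invariant function $u$ satisfies*

$$\|P_{t_0}u\|_\infty+\|K^{n_0}u\|_\infty\le C(d)\,\|u\|_1 .$$

**Proof.** Let $u\ge0$ be symmetric with mean one, and suppose that $M=\|u\|^2\ge8$. The function $(u-M/4)_+$ has squared norm at least $M/2$, and its support has measure at most $4/M$. By Proposition 1,

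$$\mathcal E(u)\gtrsim\frac{M\log(M/4)}{\ell^{4/3}L^{12}}.$$

Along $P_t$ we have $M'=-2\mathcal E$. One step of $K$ decreases $M$ by $\langle u,(I-K^2)u\rangle\ge\mathcal E(u)/\ell$. Initially $\log M\le\ell\log4$. Therefore $M\le8$ after time $o(t_0)$, or after $o(n_0)$ steps.

This bounds the $L^1\to L^2$ norm on symmetric functions. By self-adjointness, after twice that time the $L^1\to L^\infty$ norm is at most $8$. Finally, if $u$ is $H_d$-invariant, then $|u|$ is at most $|H_0/H_d|$ times its average over $H_0$. $\square$

## 5 The Slow Eigenvalues

In this section $d$ is fixed, and constants may depend on it.

**Lemma 4.** *Let $f$ be $H_d$-invariant. Let $\varphi(w)$ be its mean over the trees with $\xi^d=w$ whose first $d$ side trees are empty. For each $\varepsilon>0$ and large $\ell$,*

$$\|f-\varphi(\xi^d)\|^2\le C_\varepsilon\,\ell^{4/3}\mathcal E(f)+\varepsilon\|f\|^2 .$$

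**Proof.** By (2), we can choose $J$ so that the set $A$ on which some side tree is larger than $J$ has measure at most $\delta$. The complement of $A$ consists of finitely many events as in (2), with probabilities bounded below.

On each of these events, Lemma 2 applied to $T_w$ bounds the variance by $O(\ell^{4/3}\mathcal E(f))$. Suppose that two of them differ by one node in a side tree. As in (6), the squared difference of the two means is $O(\mathcal E(f))$. This handles the complement of $A$.

Let $\tilde f$ be the square root of the average of $f^2$ over $H_0$. It is symmetric, and $\mathcal E(\tilde f)\le\mathcal E(f)$ by the triangle inequality. Since $A$ is $H_0$-invariant,

$$\mathbb E[f^2;A]=\mathbb E[\tilde f^2;A]\le2\operatorname{Var}\tilde f+2\delta\|f\|^2 .$$

Apply Lemma 2 to $\tilde f$. Finally, $\varphi(w)^2\lesssim\|f\|^2$ with a constant that does not depend on $J$, so it remains to take $\delta$ small. $\square$

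Let $W_0$ consist of the constants on $\{0,1\}^d$. For $1\le k\le d$, let $W_k$ consist of the functions of the first $k$ letters that change sign with the $k$th letter. Then $\dim W_k=2^{k-1}$. These Haar spaces are irreducible and pairwise inequivalent representations of $H_0$, and their sum contains all functions on $\{0,1\}^d$.

For either of the forms $\mathcal E$ and $\mathcal E'$ we define two numbers.

- $\lambda_k$ is the smallest eigenvalue on the $H_k$-invariant functions orthogonal to all $H_{k-1}$-invariant functions.
- $\kappa_d$ is the smallest Dirichlet eigenvalue of $\Omega_w=\{T:w\in T\}$, where $w$ is any word of length $d$.

**Lemma 5.** *The following statements hold for both forms.*

*(i) For $1\le k\le d$ we have $\lambda_k\lesssim\ell^{-3/2}$. There is a space of dimension $2^{k-1}$ of eigenfunctions for $\lambda_k$ that lies within $o(1)$ of $\{\varphi(\xi^d):\varphi\in W_k\}$. All remaining nonzero eigenvalues on $H_d$-invariant functions are $\gtrsim\ell^{-4/3}$.*

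*(ii) We have $\kappa_d\lesssim\ell^{-3/2}$. A nonnegative $H_d$-invariant eigenfunction for $\kappa_d$ lies within $o(1)$ of $1\{\xi^d=w\}$. The other Dirichlet eigenvalues on $H_d$-invariant functions are $\gtrsim\ell^{-4/3}$.*

*(iii) The eigenfunctions for $\lambda_k$ and $\kappa_d$ above satisfy $\|f\|_\infty\lesssim\|f\|$.*

*(iv) On the orthogonal complement of the $H_d$-invariant functions, all eigenvalues are at least $\kappa_d$.*

*(v) We have $\lambda_1\gtrsim\ell^{-11/6}$.*

**Proof.** Let $\psi_w$ be a fixed Lipschitz function of $|T_w|/\ell$ that is zero up to $1/2$ and one from $3/4$ on. Each value of $|T_w|$ in $[\ell/3,4\ell/5]$ has probability $O(\ell^{-3/2})$. Hence $\psi_w$ has energy $O(\ell^{-3/2})$. By (2), $\|\psi_w-1\{\xi^d=w\}\|\to0$.

These test functions and Lemma 4 show that exactly $2^d$ eigenvalues on $H_d$-invariant functions are $O(\ell^{-3/2})$, while the others are $\gtrsim\ell^{-4/3}$. Projection onto the low eigenspaces moves each $\psi_w$ by $o(1)$ and commutes with $H_0$. So the sum of the low eigenspaces is isomorphic to $W_0\oplus\dots\oplus W_d$, and Schur's lemma gives (i).

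For a function supported in $\Omega_w$, the function $\varphi$ of Lemma 4 vanishes off $w$. The same argument then gives (ii). A nonnegative principal eigenfunction can be made invariant by averaging.

For (iii), use $|f|\le e^{\lambda t_0}P_{t_0}|f|$, where $\lambda$ is the eigenvalue, together with its analogue for $K^{n_0}$ and the Corollary.

For (iv), consider the operators that average over the automorphisms below a word $w$ of length $d$. They commute with each other and with the chain. So the complement has a basis of eigenfunctions, each annihilated by one of these averages. Such a function vanishes outside the corresponding $\Omega_w$.

For (v), let $f$ be $H_1$-invariant. Lemma 2 bounds its variance given the sizes $a$ and $b$ of the two subtrees of the root. By (6) and Cauchy-Schwarz,

$$\operatorname{Var}F\lesssim\sum_a(1+\min\{a,b\})^{3/2-2/3}\,\mathcal E(f)\lesssim\ell^{11/6}\mathcal E(f).\qquad\square$$

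**Proposition 2.** *For both forms and $1\le k\le d$,* $\ \lambda_k/\kappa_d\to(k+1)/d$.

**Remark 1.** As long as $w$ is a node, the $d$ subtrees hanging from the path to $w$ play identical roles. So when $w$ is pruned, each of them is equally likely to hold the mass. The work lies in showing that the exit distribution acts on slow eigenfunctions like an equilibrium distribution.

**Proof.** We first treat $\mathcal E$.

*Step 1: the exit distribution.* Write a tree containing all proper prefixes of $w$ as $(S,B)$. Here $B=T_w$, and $S$ is the forest of the $d$ subtrees hanging from the path to $w$. The outer boundary of $\Omega_w$ is contained in the set $\mathcal D$ of such trees with $B=\emptyset$, and $\pi(\mathcal D)\asymp1$.

The edges meeting $\Omega_w$ are preserved by permutations and automorphisms of the trees of $S$. We may therefore take the Dirichlet eigenfunction $g$ of Lemma 5(ii) to be invariant under these maps. Write $\kappa=\kappa_d$. Let $\nu$ be the probability measure on $\mathcal D$ proportional to $\mathcal Lg$, which has the same invariance. For every $U$, Green's formula reads

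$$\mathcal E(g,U)=\kappa\langle g,U\rangle-\kappa\langle g,1\rangle\,\nu(U).\tag{12}$$

By Lemma 5 there is a bounded eigenfunction $f$ for $\lambda_k$ within $o(1)$ of the function that equals $1$ if $\xi_k=w_k$ and $-1$ otherwise. From (12),

$$\lambda_k/\kappa=1-\nu(f)+o(1).\tag{13}$$

In particular $\kappa\gtrsim\lambda_k$. The case $k=1$ and Lemma 5(v) show that negligible terms are $o(\kappa)$.

Under the uniform law on $\mathcal D$, one uniformly chosen tree of $S$ carries almost all the mass. If it is the $i$th, the limiting mean of $f$ is $0$ for $i<k$, $-1$ for $i=k$, and $1$ for $i>k$. Hence

$$\mathbb E_{\mathcal D}f\to(d-k-1)/d .$$

Let $u$ be $f-\mathbb E_{\mathcal D}f$, regarded as a function of $S$ when $B=\emptyset$ and averaged over the above maps. By (13), it remains to prove that $\nu(u)\to0$.

The function $u$ is bounded. For permutation-invariant functions, expectations under $\mathbb P_{d-1,\ell-d}$ and under the uniform law coincide. So Lemma 3 gives

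$$\mathbb E_{\mathcal D}\Gamma u\lesssim\kappa,\qquad\mathbb E_{\mathcal D}u^2\lesssim\ell^{4/3}\kappa.\tag{14}$$

*Step 2: $g$ has little energy near the boundary.* We show that, for fixed $J$,

$$\mathbb E[\Gamma g;\ |T_w|\le J]=o(\kappa).\tag{15}$$

Fix a time $t$. By stationarity and Markov's inequality, from all starting trees outside a negligible set the chain keeps $c=\ell/4+O(\ell^{2/3})$ throughout $[0,t]$ with probability $1-o(1)$.

Consider such starting trees with $|T_w|\le J+1$. The subtree at $w$, stopped when it becomes empty, converges in law on $[0,t]$. In the limiting chain each cherry is pruned at rate $1$ and each leaf grows at rate $1/4$. This chain is nonexplosive, irreducible, and reversible for the summable weights $4^{-|B|}$, so it hits the empty tree almost surely.

We also have $g(T)\le e^{\kappa t}\|g\|_\infty\,\mathbb P_T(\text{no exit from }\Omega_w\text{ by time }t)$. Given $\varepsilon>0$, take $t$ large. Then $g\le\varepsilon$ on $\{|T_w|\le J+1\}$ outside a negligible set. Up to a negligible term, the left side of (15) is thus at most

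$$\mathcal E(g,g\wedge\varepsilon)=\kappa\langle g,g\wedge\varepsilon\rangle\lesssim\varepsilon\kappa .$$

*Step 3: an extension of $u$.* Let $S\cup_vB$ be the forest obtained by grafting $B$ at the leaf $v$ of $S$. Let $\bar u(S,B)$ be the average of $u(S\cup_vB)$ over $v\in\partial S$. Put

$$U(S,B)=\psi(|B|/\ell)\,\bar u(S,B),$$

where $\psi$ is Lipschitz, equals one up to $1/3$, and vanishes from $1/2$ on. This defines $U$ at sizes $\ell$ and $\ell-1$, and $U=u$ on $\mathcal D$. Set $U=0$ on all other trees. In $\Gamma U$ we count only the cherries of $S$ and $B$. We claim that

$$\mathbb E[\Gamma U;\ |B|\ge J]\le(\delta_J+o(1))\kappa,\qquad\delta_0<\infty,\quad\delta_J\to0.\tag{16}$$

Only $|B|\le\ell/2+1$ matters, so that $M=|\partial S|\asymp\ell$. For a cherry $x$ of $B$, the increment of $\bar u$ is an average of increments of $u$.

For a cherry $x$ of $S$, put $a_v=u(S\cup_vB)$ and $b_v=u((S-x)\cup_vB)$, with averages $\bar a$ and $\bar b$. Then

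$$(M-2)(\bar a-\bar b)=\sum_{v\in\partial S\setminus\{x0,x1\}}(a_v-b_v)+(a_{x0}-\bar a)+(a_{x1}-\bar a)-(b_x-\bar b).$$

For $i=0,1$ define

$$D_i=\frac1{C_\ell}\sum_{S,B}\ \sum_{v\in\partial S}\big(u(S\cup_vB)-\bar u(S,B)\big)^2,$$

where the sum is over $|S|+|B|=\ell-d-i$ and $|B|\le\ell/2+1$.

Triples $(S,B,v)$ correspond bijectively to forests with a distinguished vertex. Let $N_J$ count the vertices of a forest whose subtree has size at least $J$. Cauchy-Schwarz gives

$$\mathbb E[\Gamma U;|B|\ge J]\lesssim\ell^{-1}\mathbb E_{\mathcal D}[N_J\Gamma u]+\ell^{-2}\mathbb E_{\mathcal D}[N_{\ell/3}u^2]+\ell^{-2}(D_0+D_1).$$

The concentration of subtree counts and (14) bound the first term by $(\delta_J+o(1))\kappa$. Outside a negligible set the height is at most $\eta=\sqrt\ell\log\ell$, and then $N_{\ell/3}\lesssim\eta$. By (14) the second term is $O(\eta\ell^{-2/3}\kappa)=o(\kappa)$. For the third term we use

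$$\sum_v(a_v-\bar a)^2=\frac1{2M}\sum_{v\ne v'}(a_v-a_{v'})^2 .$$

In $D_1$, turn a third leaf $z\ne v,v'$ into a node in both forests, use the triangle inequality, and average over $z$. Each enlarged $S$, and each increment of $u$, occurs $O(\ell)$ times. This gives $D_1\lesssim D_0+\mathbb E_{\mathcal D}\Gamma u$.

In $D_0$, fix $S$, $v$ and $v'$, and put $j=\ell-d-|S|$. Regard $u$ as a function of two trees grafted at $v$ and $v'$, with the notation of (6). By Lemma 2,

$$\sum_{B\in\mathcal T_j}(a_v-a_{v'})^2\lesssim C_j\big[j^{4/3}G_1(j,0)+j^{4/3}G_2(0,j)+(F(j,0)-F(0,j))^2\big].$$

Split the last difference into $j$ steps and apply (6). For $a+b=j$ we have $C_j\lesssim C_aC_b(1+\min\{a,b\})^{3/2}$. Therefore, in a forest $\mathbf T$, a squared increment of $u$ below $v$ receives the weight

$$O\big(\ell^{4/3}+\ell(1+|\mathbf T_{v'}|)^{5/6}\big),$$

and the same holds with $v$ and $v'$ exchanged.

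Outside a negligible set, a cherry has $O(\eta)$ ancestors $v$. Also $\sum_{v'}(1+|\mathbf T_{v'}|)\lesssim\ell\eta$, and there are $O(\ell)$ vertices $v'$. Jensen's inequality now gives

$$D_0\lesssim\eta\,(\ell^{4/3}+\ell\eta^{5/6})\,\kappa=o(\ell^2\kappa).$$

This proves (16).

*Step 4: conclusion.* Since $g$ is extended to size $\ell-1$ by averaging, the bilinear version of (3) computes $\mathcal E(g,U)$ for any extension of $U$. Only cherries of $S$ and $B$ contribute.

Split this sum according to whether $|B|\le J$, and use Cauchy-Schwarz, (15) and (16). Letting $\ell$ and then $J$ tend to infinity gives $\mathcal E(g,U)=o(\kappa)$. Also $\langle g,U\rangle\to0$, because $U$ is bounded and vanishes for $|B|\ge\ell/2$. By (12), $\nu(u)=\nu(U)\to0$.

For $\mathcal E'$, the numbers $\lambda_k$ and $\kappa_d$ are minima of Rayleigh quotients over the same spaces as for $\mathcal E$. Both forms have bounded minimizers by Lemma 5(iii), and the minima are $\gtrsim\ell^{-11/6}$. By (4), the corresponding minima are asymptotically equal. $\square$

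## 6 Speed of MH Algorithm on Decision Trees

All three theorems concern the chain (1), that is, constant risk.

**Theorem 1.** *We have $\ell^{5/2}\lesssim\theta_\ell\lesssim\ell^{17/6}$. For fixed $k\ge1$ and $2^{k-1}\le i<2^k$, the $i$th smallest nonzero eigenvalue of $I-K$, counted with multiplicity, is asymptotic to $(k+1)/(2\theta_\ell)$.*

**Proof.** Use the form $\mathcal E'$. By Proposition 2, $\lambda_k\sim(k+1)\lambda_1/2$ and $\kappa_d\sim d\lambda_1/2$. By Lemma 5(i) and (iv), every nonzero eigenvalue other than $\lambda_1,\dots,\lambda_d$ is at least $\kappa_d$ for large $\ell$. Taking $d$ large identifies the bottom of the spectrum. In particular $\theta_\ell=\ell/(2\lambda_1)$, and the bounds follow from Lemma 5(i) and (v). $\square$

**Definition 3.** *In the process $\Xi$ on infinite binary words, each position has an independent Poisson clock of rate $1/2$. When a clock rings, its letter is reversed and all later letters are replaced by fair bits.*

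The first $d$ letters form a finite Markov chain, and these chains are consistent in $d$. On $W_k$, their semigroup $Q_s$ acts as multiplication by $e^{-(k+1)s/2}$.

**Theorem 2.** *Let $(X_n)$ be the stationary MH chain, and let $0\le s_1<\dots<s_p$. The trees $X_{\lfloor s_i\theta_\ell\rfloor}$ converge jointly in law, in the product topology on sets of words. The $i$th limit consists of the infinite path $\Xi_{s_i}$ of the stationary process, with a side tree at every step. All side trees are independent of each other and of $\Xi$, with law $\mathbb P(S)=4^{-|S|}/2$.*

**Proof.** Let $u$ be $H_d$-invariant, and put $\varphi(w)=\mathbb E[u\mid\xi^d=w]$. If $n/\theta_\ell\to s>0$, then Lemma 5(i) and Proposition 2 give

$$\|K^nu-(Q_s\varphi)(\xi^d)\|=o(1)\,\|u\|,\tag{17}$$

uniformly in $u$. A function of finitely many levels of the tree is $H_d$-invariant for some $d$, and (2) identifies the limit of its conditional expectation. Apply (17) successively, using the Markov property. $\square$

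**Theorem 3.** *For every $s>0$,*

$$\max_T\Delta_T(\lfloor s\theta_\ell\rfloor)\longrightarrow\Phi(s)=\max_{k\ge1}\sum_{j=1}^k2^{\,j-k-1}e^{-(j+1)s/2}.$$

*The same limit holds in probability for a uniformly chosen starting tree. Consequently $\tau(\varepsilon)\sim\Phi^{-1}(\varepsilon)\theta_\ell$ for each fixed $\varepsilon\in(0,1)$. Moreover, $\Phi^{-1}(\varepsilon)=\log(1/(2\varepsilon))$ if and only if $\varepsilon\le1/8$.*

**Remark 2.** Every irreducible lazy reversible chain satisfies $\tau(\varepsilon)\ge(\theta-1)\log(1/(2\varepsilon))$, where $\theta$ is its relaxation time (Levin and Peres, 2017, Theorem 12.5). The search attains this bound asymptotically exactly for $\varepsilon\le1/8$.

**Proof.** Put $x=e^{-s/2}$, and start the limiting chain on $\{0,1\}^d$ at a fixed word. At a word first differing from it in position $k$, the density at time $s$ is

$$1+\sum_{j<k}2^{j-1}x^{j+1}-2^{k-1}x^{k+1}.$$

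This increases with $k$, and the density is largest at the starting word. So the variation distance is attained on the event that the first $k$ letters agree with the start, for some $k$. It equals $\max_{k\le d}a_k$, where $a_k=\sum_{j\le k}2^{j-k-1}x^{j+1}$.

*Upper bound.* Start at any $T$, and put $n=\lfloor s\theta_\ell\rfloor$. Let $u$ be the density of $X_{n_0}$ averaged over $H_d$. By the Corollary, $u\le C(d)$. Also $n_0=o(\theta_\ell)$. By (17) and convexity, the $H_d$-average of the law of $X_n$ is within $\Phi(s)+o(1)$ of $\pi$, uniformly in $T$.

Let $\mathcal A$ be the event that each word of length $d$ is absent from the tree at some time up to $n$. Take an automorphism acting only below one such word $w$, and apply it to the trajectory from the first time at which $w$ is absent. This is a probability-preserving bijection of $\mathcal A$. Hence the law of $X_n$ restricted to $\mathcal A$ is $H_d$-invariant, and

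$$\Delta_T(n)\le\Phi(s)+o(1)+\mathbb P_T(\mathcal A^c).$$

Let $K_w$ be $K$ killed outside $\Omega_w$. By Lemma 5(ii) and Proposition 2,

$$\mathbb P_T(\mathcal A^c)\le\sum_w\langle u,K_w^{\,n-n_0}1_{\Omega_w}\rangle=e^{-ds/2}\sum_w\mathbb E[u;\xi^d=w]+o(1)=e^{-ds/2}+o(1).$$

Letting $\ell$ and then $d$ tend to infinity proves the upper bound.

*Lower bound.* For each $T$, test on the event $\{\xi^k=\xi^k(T)\}$. By Theorem 2 and (2), $\liminf\mathbb E_\pi\Delta_T(n)\ge a_k$ for every $k$. Together with the uniform upper bound, this proves both limits.

Since $a_k\to0$ locally uniformly in $x<1$, the function $\Phi$ is continuous and decreases strictly from $1$ to $0$. This gives the asymptotics of $\tau(\varepsilon)$. Finally, $a_1=x^2/2$ and $a_{k+1}=(a_k+x^{k+2})/2$. So $a_1$ is the maximum exactly when $x\le1/2$, that is, when $\Phi(s)\le1/8$. $\square$

**Example 1.** For $\varepsilon=10^{-4}$ we obtain $\tau(\varepsilon)/\theta_\ell\to\log5000\approx8.52$. For $\varepsilon=1/4$ the maximum is attained at $k=2$. Then $\tau(1/4)/\theta_\ell\to-2\log x\approx0.839$, where $2x^3+x^2=1$.

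## 7 Conclusions

For constant risk, the single number $\theta_\ell$ determines the asymptotic behavior of the stochastic CART search. It fixes the low spectrum, the local scaling limit, and the mixing time at every fixed accuracy. The slow variables are the turns of the spine near the root, and a typical starting tree is asymptotically as slow as the worst one.

For a risk with range $C_R$, the unnormalized stationary weights and edge conductances are multiplied by factors in a common interval whose endpoints have ratio $e^{C_R}$. Every nonzero eigenvalue of $I-K$ therefore changes by a factor of at most $e^{C_R}$. The exact profile, however, relies on the symmetry of the uniform distribution, and we do not claim it for a nonconstant risk.
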